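# Socially Optimal Equilibria in the Sequential N-Player Kidney Exchange Game with Pairwise Exchanges

Claude

*Autonomous unpublished manuscript*

**Abstract**

When two hospitals choose their internal pairwise kidney exchanges and leave the remaining pairs to a central agent, some maximum matching is an equilibrium outcome. With three hospitals moving simultaneously this can fail in pure strategies, however the agent breaks ties. We show that a simple rule restores efficiency for any number of hospitals: they move one at a time, and the agent gives priority to those who moved later. With pairwise exchanges and complete information, the resulting game has a pure subgame perfect equilibrium whose outcome is a maximum matching. This holds on every graph, for any nonnegative weights that hospitals attach to their own patients, and also in the standard model in which hospitals withhold pairs. If hospitals instead reserve pairs for internal use at a sufficiently small cost, then *every* subgame perfect equilibrium yields a maximum matching. For two hospitals and unit weights, we identify the endpoints of the Pareto frontier of equilibria of the simultaneous game and prove that they are NP-hard to compute.

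## 1 Introduction

A kidney patient whose willing donor is incompatible may swap donors with another pair in the same situation. If only pairwise exchanges are allowed, the pairs are the nodes of a graph, the possible swaps are its edges, and a maximum matching gives the largest number of transplants. Roth, Sönmez and Ünver [11] studied *priority mechanisms*, which select a maximum matching according to a fixed ranking of the patients.

**Multi-Agent Kidney Exchange.** Larger pools allow more exchanges, so hospitals and countries merge their pools. Each of them, however, serves its own patients first, and may gain by carrying out some exchanges on its own. An example of Roth, Sönmez and Ünver (see [1]) shows that no mechanism returning a maximum matching makes full reporting a dominant strategy. Strategyproof mechanisms must therefore give up a constant fraction of the transplants in the worst case [1, 4].

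Carvalho, Lodi, Pedroso and Viana [6] asked whether equilibrium behavior can do better. In their game, N-KEG, the players simultaneously choose internal matchings. An independent agent (IA) then computes a maximum matching of external edges among the remaining pairs. For two players they proved that some pure Nash equilibrium is a maximum matching of the whole graph. They left open the case of more players, as well as the description of the Pareto frontier of such equilibria.

Carvalho and Lodi [5, Theorem 1.2] state that a socially optimal pure equilibrium exists for any number of players and any deterministic IA. Section 3 gives a counterexample to that statement, so the rules of the game have to change if efficiency is to survive a third player. Two other lines of work are close to ours. Blom, Smeulders and Spieksma [3] let the center propose exchanges first and allow the players to reject them. The same authors [12] study the complexity of the problem of a single leader who withholds pairs from a center. In our setting every player is strategic and commits before the center acts.

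**Our Contributions.** We assume pairwise exchanges and complete information throughout. We let the players move in turn, and let the IA use the priority mechanism that ranks the players in the *reverse* of their order of play. Our results are as follows.

1. For every number of players, every graph and all nonnegative patient weights, there is a pure subgame perfect equilibrium whose outcome is a maximum matching (Theorem 4.6). This holds when players choose internal matchings, as in [6], and when they withhold pairs and match leftovers afterwards, as in [1].
2. Suppose that players only declare pairs unavailable for external exchanges, and pay a sufficiently small cost for each such pair. Then every subgame perfect equilibrium yields a maximum matching (Theorem 4.8). This can fail under another ranking of the players (Example 4.9).
3. Efficiency does not require optimal play. Any move can be amended in polynomial time so that the outcome is a maximum matching if all players amend. A player does not lose by amending if the later players also do so (Corollary 4.7).
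4. For two players and unit weights, the first mover's value equals her largest utility over the pure equilibria of the simultaneous game. This determines the endpoints of the Pareto frontier asked about in [6] (Theorem 5.1). Computing them is NP-hard (Theorem 5.2).

The proof rests on one observation. Under the reversed ranking, the players who have not yet moved end up covering as many of their nodes as they possibly can, however they divide the gains among themselves. Each player therefore faces what is in effect a single opponent. We show that against a single opponent, wasting transplants is never necessary. This last step is related in spirit to [6, Section 4], where a two-player equilibrium is augmented without creating new incentives to deviate. The small cost in item 2 plays the role of the partial honesty assumption of Dutta and Sen [7].

The restriction to pairwise exchanges is necessary. With three-way exchanges, every social optimum may give some player less than she can obtain alone [2].

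**Organization of the Paper.** Section 2 defines the games. Section 3 shows that simultaneous play fails with three players. Section 4 proves the main theorems. Section 5 returns to the two-player game, and Section 6 concludes.

## 2 Definitions and preliminaries

An instance is a graph $G=(V,E)$ whose nodes are partitioned into sets $V^1,\dots,V^N$, one for each player. An edge is *internal* if both ends belong to the same player and *external* otherwise. For a matching $M$, let $V(M)$ be the set of nodes that it covers.

Each node $v$ has a weight $w_v\ge 0$, and $w(U)=\sum_{v\in U}w_v$. If $M$ is the matching finally executed, player $n$ has utility $w(V(M)\cap V^n)$. The model of [6] has unit weights. A *social optimum* is a maximum-cardinality matching of $G$, and $\nu(G)$ denotes its size.

All subgraphs below keep the node set $V$. For a subgraph $H$, a matching $M$ and a set $U\subseteq V$, put

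$$c_M(U)=|V(M)\cap U|,\qquad r_H(U)=\max\{c_M(U): M \text{ is a matching of } H\}.$$

A matching $M$ of $H$ is *$U$-optimal in $H$* if $c_M(U)=r_H(U)$. Note that $r_H(U)$ depends only on the edges of $H$ that touch $U$.

The node sets that can be covered by a matching form a matroid [8]. The greedy algorithm then gives the following property.

**Property 2.1** *For every chain $U_1\subseteq\dots\subseteq U_k$ of node sets, $H$ has a matching that is $U_i$-optimal for all $i$.*

Such a matching maximizes $\sum_i c_M(U_i)$, so it can be found in polynomial time by weighted matching [10]. We also use a standard fact about the symmetric difference $\oplus$.

**Property 2.2** *Let $M$ and $M'$ be matchings. Each component $\pi$ of $M\oplus M'$ is an alternating path or cycle, and $M\oplus\pi$ is a matching. The sets $V(M)$ and $V(M\oplus\pi)$ differ only in the endpoints of $\pi$. Moreover, for every $U\subseteq V$,*

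$$c_{M'}(U)-c_M(U)=\sum_{\pi}\big(c_{M\oplus\pi}(U)-c_M(U)\big).$$

**The rule of the IA.** List the nodes of $V^N$ first, then those of $V^{N-1}$, and so on down to $V^1$. Within each player's block, list the nodes by nonincreasing weight. A *prefix* is an initial segment of this list, possibly empty. A *priority matching* of $H$ is a matching that is $U$-optimal for every prefix $U$. It exists by Property 2.1, and it is a maximum matching because $V$ is a prefix. All priority matchings of $H$ cover the same nodes.

**The protocols.** The *pool* is a subgraph, initially equal to $G$. Players $1,\dots,N$ move in this order, each knowing the instance and all earlier moves. We consider three protocols, which differ in what a move is.

- **Internal exchanges.** Player $n$ chooses a matching $R$ of her internal edges and executes it. The pool loses all edges touching $V(R)$ and all her other internal edges. This is N-KEG played in turns.
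- **Withholding.** Player $n$ chooses $S\subseteq V^n$, and the pool loses all edges touching $S$. At the very end she may execute a matching of internal edges among her uncovered nodes, including those of $S$. This is the model of [1] played in turns.
- **Reservation.** Player $n$ chooses $X\subseteq V^n$, and the pool loses the external edges touching $X$. Her internal edges stay in the pool.

After the last move, the IA executes a priority matching of the pool. Edges that a player executes herself are called her *private* edges. The *closed set* of a move is $V(R)$, $S$ or $X$, respectively.

A *subgame perfect equilibrium* (SPE) is a strategy profile in which every player acts optimally after every history, given the strategies of the others.

## 3 Simultaneous moves with three players

In this section the players choose their internal matchings simultaneously, and weights are unit. The IA returns a maximum matching of the external edges among the remaining nodes. Its choice may be random and may depend on the whole instance and on the players' strategies.

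**Proposition 3.1** *There is a three-player instance with 15 nodes in which no pure Nash equilibrium yields a social optimum, whichever maximum matchings the IA selects.*

**Proof.** Take nodes $p,x_1,x_2,z,y_1,y_2,s$ with the edges

$$px_i,\quad zy_i,\quad x_iy_i,\quad x_is\qquad(i=1,2).$$

Add a primed copy of this graph, and one more node $c$ adjacent to $s$ and $s'$. Player $A$ owns $p,x_1,x_2,z',y_1',y_2',s'$. Player $B$ owns $p',x_1',x_2',z,y_1,y_2,s$. The third player owns $c$.

Every edge has exactly one end in $K=\{x_1,x_2,z,x_1',x_2',z',c\}$. The matching $\{px_1,x_2y_2,zy_1,cs,p'x_1',x_2'y_2',z'y_1'\}$ covers $K$. Hence every social optimum misses exactly one node, which belongs to $A$ or to $B$.

Suppose that a pure profile yields a social optimum. By symmetry, assume that with positive probability the missed node belongs to $A$. In that outcome all nodes of $B$ are covered. Since $z$ and $p'$ have only internal edges, $B$ plays $\{zy_i,\ p'x_j'\}$ for some $i,j$.

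Let $A$ deviate to $\{px_{3-i},\ z'y_j'\}$. The external edges among the remaining nodes form the path

$$x_i,\ s,\ c,\ s',\ x'_{3-j},\ y'_{3-j}.$$

Its only maximum matching is perfect. So all seven nodes of $A$ are covered with certainty, and the deviation is profitable. $\square$

## 4 Equilibria and social welfare when players take turns

Fix a history at which player $n$ is to move, and let $H$ be the pool. It contains all internal edges of players $n,\dots,N$. Write

$$P=V^n,\qquad F=V^{n+1}\cup\dots\cup V^N .$$

Both $F$ and $F\cup P$ are prefixes. For $X\subseteq P$, let $H_X$ be $H$ without the external edges touching $X$.

Section 4.1 bounds what player $n$ can obtain. Section 4.2 shows that she can reach this bound without waste. Sections 4.3 and 4.4 derive the equilibrium results.

### 4.1 The value of a move

Define the *value* of $X\subseteq P$ by

$$\operatorname{val}(X)=\max\{w(V(M)\cap P): M\text{ is an $F$-optimal matching of }H_X\}.$$

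This is what player $n$ can hope for if she closes $X$ and the later players, taken together, cover as many of their nodes as possible.

**Lemma 4.1** *If a matching $M$ of $H_X$ is $U$-optimal in $H_X$ for every prefix $U$ with $F\subseteq U\subseteq F\cup P$, then $w(V(M)\cap P)=\operatorname{val}(X)$.*

**Proof.** Let $v_1,\dots,v_k$ be the nodes of $P$ in the order of the list. Put $U_j=F\cup\{v_1,\dots,v_j\}$ and $w_{v_{k+1}}=0$. Every $F$-optimal matching $M'$ of $H_X$ satisfies

$$w(V(M')\cap P)=\sum_{j=1}^k (w_{v_j}-w_{v_{j+1}})\big(c_{M'}(U_j)-r_{H_X}(F)\big).$$

The coefficients $w_{v_j}-w_{v_{j+1}}$ are nonnegative, and $M$ maximizes every $c_{M'}(U_j)$. $\square$

After player $n$ has moved, call the *continuation matching* the union of the IA's edges and the private edges of players $n+1,\dots,N$. It is a matching of the pool that she leaves.

**Lemma 4.2** *In any of the three protocols, let player $n$ make a move with closed set $X$ that leaves the pool $H'$. If the continuation matching is $F$-optimal in $H'$, then her utility is at most $\operatorname{val}(X)$.*

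**Proof.** The graphs $H'$ and $H_X$ have the same edges touching $F$, so $r_{H'}(F)=r_{H_X}(F)$. Also $H'\subseteq H_X$, and $H_X$ contains all internal edges of player $n$. Hence the continuation matching, together with her private edges, is an $F$-optimal matching of $H_X$. $\square$

### 4.2 Removing waste

Call $X\subseteq P$ *sound* if it satisfies both of the following conditions.

- **(S1)** $r_{H_X}(U)=r_H(U)$ for every prefix $U\supseteq F\cup P$.
- **(S2)** The priority matchings of $H_X$ cover $X$.

Condition (S1) allows player $n$ to gain at the expense of later players. It forbids her to reduce the total available to them and herself, or to harm any earlier player. In particular, it implies $\nu(H_X)=\nu(H)$.

**Example 4.3** Let there be two players and unit weights, and let $n=1$.

Consider first the path $b,x,x',b'$ with $P=\{x,x'\}$. The set $\{x,x'\}$ has value 2 and is not sound. The set $\{x\}$ has value 1, and $\emptyset$ has value 2. So waste cannot always be removed one node at a time without loss.

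Next consider the path $v_1,\dots,v_7$ with $P=\{v_1,v_4,v_5,v_6\}$, which is the example of Roth, Sönmez and Ünver. Here $\operatorname{val}(\emptyset)=3$, whereas $\{v_6\}$ is sound and has value 4. So reopening everything may also cause a loss.

The next lemma identifies the right set to reopen.

**Lemma 4.4** *If $X$ is not sound, then one can find in polynomial time a proper subset $X'\subsetneq X$ with $\operatorname{val}(X')\ge\operatorname{val}(X)$.*

**Proof.** Let $M$ be a priority matching of $H_X$. By Lemma 4.1, $w(V(M)\cap P)=\operatorname{val}(X)$.

**Case 1: (S1) fails for a prefix $U\supseteq F\cup P$.** Choose an inclusion-minimal $Y\subseteq X$ such that

$$r_{H_{X\setminus Y}}(U)>r_{H_X}(U).$$

Such a set exists because $H_\emptyset=H$, and it is nonempty. The inequality is preserved when $Y$ grows, so a minimal $Y$ can be found by discarding elements one at a time. Put $X'=X\setminus Y$, and let $M'$ be a priority matching of $H_{X'}$.

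We have $c_{M'}(U)>c_M(U)$. By Property 2.2, some component $\pi$ of $M\oplus M'$ satisfies $c_{M\oplus\pi}(U)>c_M(U)$. Put $M''=M\oplus\pi$, which is a matching of $H_{X'}$. We establish three facts.

*(i) $M''$ covers every node of $U$ that $M$ covers.* Only the two endpoints of $\pi$ change status. If one of them were a node of $U$ that becomes uncovered, the count on $U$ could not increase.

*(ii) Every other component of $M\oplus M'$ lies in $H_X$.* Let $y\in Y$. If $M''$ had no external edge at $y$, it would be a matching of $H_{X'\cup\{y\}}$. Then $Y\setminus\{y\}$ would satisfy the displayed inequality, contrary to the minimality of $Y$. So $M''$ has an external edge at $y$. This edge is not in $M$, so it is the edge of $M'$ at $y$ and lies on $\pi$. Every edge of $M'$ outside $H_X$ is an external edge at some $y\in Y$, so all such edges lie on $\pi$.

*(iii) $M''$ is $F$-optimal in $H_{X'}$.* For a component $\tau\ne\pi$, fact (ii) shows that $M\oplus\tau$ is a matching of $H_X$. Since $M$ is $F$-optimal there, $c_{M\oplus\tau}(F)\le c_M(F)$. Property 2.2 now gives

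$$c_{M''}(F)\ge c_{M'}(F)=r_{H_{X'}}(F).$$

By (iii), then (i) and $P\subseteq U$,

$$\operatorname{val}(X')\ge w(V(M'')\cap P)\ge w(V(M)\cap P)=\operatorname{val}(X).$$

**Case 2: (S1) holds, but $M$ misses some $x\in X$.** Put $X'=X\setminus\{x\}$. It suffices to show that $M$ is still $F$-optimal in $H_{X'}$.

Suppose not. By Property 2.2, there is an alternating path $\pi$ such that $M\oplus\pi$ is a matching of $H_{X'}$ with $c_{M\oplus\pi}(F)>c_M(F)$. This path does not lie in $H_X$, so it contains $x$. As $M$ misses $x$, this node is an endpoint of $\pi$ and becomes covered. The other endpoint must be a node of $F$ that becomes covered. Therefore

$$c_{M\oplus\pi}(F\cup P)=r_{H_X}(F\cup P)+2,$$

which contradicts (S1). $\square$

Repeating this step at most $|X|$ times gives Algorithm 4.2.1. It runs in polynomial time.

---

**Algorithm 4.2.1** Amendment of a closed set

**Input:** the pool $H$, a player $n$, a set $X\subseteq V^n$
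**Output:** a sound subset of $X$ whose value is at least $\operatorname{val}(X)$

1. **while** $X$ is not sound **do**
2. &emsp;**if** $r_{H_X}(U)<r_H(U)$ for some prefix $U\supseteq F\cup P$ **then**
3. &emsp;&emsp;$Y\leftarrow$ a minimal subset of $X$ with $r_{H_{X\setminus Y}}(U)>r_{H_X}(U)$
4. &emsp;**else** $Y\leftarrow\{x\}$ for a node $x\in X$ missed by a priority matching of $H_X$
5. &emsp;$X\leftarrow X\setminus Y$
6. **return** $X$

---

We now turn a sound set $X$ into a move. Let $M$ be a priority matching of $H_X$, and let $R$ consist of the edges of $M$ inside $P$. The *move associated with $X$* depends on the protocol:

- with internal exchanges, execute $R$;
- with withholding, withhold $V(R)$ and execute $R$ at the end;
- with reservation, reserve $X$.

Let $R^*$ be the set of private edges of this move. Thus $R^*=R$ in the first two protocols and $R^*=\emptyset$ in the third.

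**Lemma 4.5** *Let $X$ be sound, and let the associated move leave the pool $H'$. Let $M'$ be a matching of $H'$ that is $U$-optimal in $H'$ for every prefix $U\supseteq F$. Then $M'\cup R^*$ is $U$-optimal in $H$ for every prefix $U\supseteq F\cup P$, and it gives player $n$ utility $\operatorname{val}(X)$.*

**Proof.** The nodes of $X$ have only internal edges in $H_X$, so (S2) implies $X\subseteq V(R)$. Hence in all three protocols $H'\subseteq H_X$, and no edge of $H'$ touches $V(R^*)$. So $M'\cup R^*$ is a matching of $H_X$.

Also, $M\setminus R^*$ is a matching of $H'$. For every prefix $U\supseteq F$, the optimality of $M'$ therefore gives

$$c_{M'\cup R^*}(U)\ \ge\ c_{M\setminus R^*}(U)+c_{R^*}(U)\ =\ c_M(U)\ =\ r_{H_X}(U).$$

Thus $M'\cup R^*$ is $U$-optimal in $H_X$ for all these prefixes. The first claim follows from (S1), and the second from Lemma 4.1. $\square$

### 4.3 Existence of a socially optimal equilibrium

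The conclusion of Lemma 4.5 for player $n$ is exactly its hypothesis for player $n-1$. This makes a backward induction possible.

**Theorem 4.6** *Consider pairwise exchanges, complete information, any number of players, any graph and any nonnegative weights. Let the IA rank the players in the reverse of their order of play. Then each of the three protocols has a pure SPE whose outcome is a social optimum.*

**Proof.** At every history, let the player to move choose an inclusion-minimal set $X$ among the maximizers of $\operatorname{val}$, and make the associated move. The set $X$ is sound by Lemma 4.4. In the last stage of the withholding protocol, each player executes a best matching of her uncovered nodes. She takes her planned matching $R$ whenever it is available and is one of the best. This stage does not affect the other players.

For $n=N+1,N,\dots,1$ we prove the following statement.

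> $I(n)$: After any moves of players $1,\dots,n-1$, leaving a pool $H$, the edges executed by the IA and by players $n,\dots,N$ form a matching that is $U$-optimal in $H$ for every prefix $U\supseteq V^n\cup\dots\cup V^N$.

Statement $I(N+1)$ is the rule of the IA.

Assume $I(n+1)$ and consider a history at which player $n$ moves. Whatever she does, the continuation matching is $F$-optimal in the pool that she leaves. By Lemma 4.2 she cannot obtain more than $\max_X\operatorname{val}(X)$. By Lemma 4.5 her prescribed move, with private edges $R^*$, obtains this amount. So the move is optimal, and in the withholding protocol $R$ is indeed a best choice at the end. Lemma 4.5 also gives $I(n)$.

Every player thus acts optimally after every history. Statement $I(1)$ with $U=V$ says that the outcome is a maximum matching of $G$. $\square$

The induction for $I(n)$ needs only that the closed sets are sound, not that they are optimal.

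**Corollary 4.7** *In the setting of Theorem 4.6, let each player propose an arbitrary move at her turn. Let her apply Algorithm 4.2.1 to its closed set and make the move associated with the output. Then the outcome is a social optimum. Given that the later players amend their moves in this way, no player would obtain more by keeping her proposal.*

**Proof.** Lemma 4.5 gives $I(n)$ for all $n$, as before. A proposal with closed set $X$ yields at most $\operatorname{val}(X)$ by Lemma 4.2. The amended move yields at least $\operatorname{val}(X)$ by Lemmas 4.4 and 4.5. $\square$

None of these arguments uses the order of the nodes inside $F$. The order of play therefore need not be fixed in advance. For instance, the next player may be drawn at random at every step, provided that the IA reverses the realized order.

### 4.4 Efficiency of all equilibria

Theorem 4.6 does not exclude inefficient equilibria, because a player may be indifferent to waste. In the first graph of Example 4.3, she loses nothing by closing both of her nodes. In the reservation protocol, a small cost removes this problem.

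Let $\delta$ be the smallest positive difference between the weights of two node sets of the same player, with $\delta=1$ if there is no positive difference. For unit weights $\delta=1$.

**Theorem 4.8** *In the setting of Theorem 4.6, consider the reservation protocol with a cost $\varepsilon$ per reserved node, where $0<\varepsilon<\delta/|V|$. Then every SPE, pure or randomized, yields a social optimum with probability one.*

**Proof.** Fix an SPE. We show by backward induction that $I(n)$ holds with probability one. The case $n=N+1$ is again the rule of the IA.

Assume $I(n+1)$. If player $n$ reserves $X$, she leaves the pool $H_X$. By Lemma 4.1 her payoff is exactly $\operatorname{val}(X)-\varepsilon|X|$. By the choice of $\varepsilon$, every set that she reserves with positive probability maximizes $\operatorname{val}$ and has the smallest cardinality among the maximizers. Such a set is sound by Lemma 4.4. Lemma 4.5 then gives $I(n)$. $\square$

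A pure SPE exists because the game is finite and has perfect information. So the prices of stability and of anarchy, taken over SPE, are both 1. The proof also shows that a player's optimal moves depend only on the current pool and her own weights.

Taking turns is not enough for Theorem 4.8. The ranking used by the IA matters as well.

**Example 4.9** Let $V^1=\{a,a',g\}$, $V^2=\{b,y,q,y'\}$ and $V^3=\{h,h'\}$, with unit weights and edges

$$aa',\quad yq,\quad qy',\quad ab,\quad ah,\quad a'h',\quad hy,\quad y'g.$$

The matching $\{a'h',ab,hy,qy'\}$ has four edges. Let the IA rank the players $3,1,2$ instead of $3,2,1$. Player 3 moves last and has top priority, so she reserves nothing.

Suppose that player 1 reserves $\{a,a'\}$. Player 2 covers two nodes by reserving nothing, and three nodes, the most possible, by reserving $y$. So $\{y\}$ is a best reply. The outcome is $\{aa',yq,y'g\}$, which covers all of $V^1$.

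Every other move of player 1 leaves one of her nodes uncovered. This is clear if she reserves $g$. The remaining cases are as follows.

- She reserves only $a$. The IA uses $a'h'$ and misses $a$.
- She reserves nothing. The IA always covers $h$. If it also uses $y'g$, it misses $b$ or $q$. Player 2 can instead cover all four of her nodes by reserving $y'$, so after any best reply $g$ is missed.
- She reserves only $a'$. Covering $V^1$ requires $aa'$ and $y'g$. Then $h$ is matched to $y$, and player 2 covers two nodes. Player 2 can instead cover three by reserving $y'$.

Hence this game has an SPE with only three exchanges.

## 5 The Pareto frontier of the two-player game

We return to the simultaneous game of [6], with players $A$ and $B$ and unit weights. Equilibria in this section are pure. As in [6], a *social welfare equilibrium* (SWE) is a Nash equilibrium whose outcome is a social optimum. We use two results from that paper.

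- A player's best reaction gives her the largest number of her nodes that can be covered by a matching of $G$ whose internal edges of the opponent are exactly the opponent's strategy [6, Lemma 2.2].
- Every two-player instance has an SWE [6, Theorem 3.5].

Apply the notation of Section 4 with $H=G$, $P=V^A$ and $F=V^B$. By Lemma 4.1,

$$\operatorname{val}(X)=2\nu(G_X)-r_{G_X}(V^B).$$

Let $\sigma_A=\max_{X\subseteq V^A}\operatorname{val}(X)$. This is the utility of $A$ in the equilibrium of Theorem 4.6 when she moves first. Define $\sigma_B$ symmetrically.

**Theorem 5.1** *In the simultaneous two-player game with unit weights, the largest utility of $A$ over all pure Nash equilibria is $\sigma_A$, and an SWE attains it. Hence the utility vectors of the SWE lie on the segment with endpoints*

$$\big(\sigma_A,\ 2\nu(G)-\sigma_A\big)\quad\text{and}\quad\big(2\nu(G)-\sigma_B,\ \sigma_B\big),$$

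*and both endpoints are attained.*

**Proof.** Let $M$ be the outcome of a Nash equilibrium, and let $X$ be the set of nodes that $A$ matches internally. Since $B$ plays a best reaction, $M$ is $V^B$-optimal in $G_X$. So $A$ obtains at most $\operatorname{val}(X)\le\sigma_A$.

For the converse, let $X$ be an inclusion-minimal maximizer of $\operatorname{val}$. With unit weights, $\operatorname{val}$ does not depend on the order of $V^A$ in the list. So Lemma 4.4 shows that $X$ is sound for every such order. By (S1), $\nu(G_X)=\nu(G)$.

Now place any $x\in X$ last in the list. Condition (S2) gives $r_{G_X}(V)>r_{G_X}(V\setminus\{x\})$. It follows that

$$\text{every maximum matching of } G_X \text{ covers } X. \tag{5.1}$$

Let $M$ be the outcome of an SWE of the instance $G_X$. It is a maximum matching of $G$, and it gives $A$ at least $2\nu(G_X)-r_{G_X}(V^B)=\sigma_A$. It remains to show that it is an equilibrium of $G$.

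By (5.1), $A$ matches all of $X$ internally. So $B$ has the same options in $G$ as in $G_X$ and cannot gain.

Suppose that $A$ can gain in $G$. By Property 2.2, there is an alternating path that contains no internal edge of $B$ and whose switching increases the number of covered nodes of $A$. As $M$ is maximum, this path is not augmenting. It therefore has the form $v_0,v_1,\dots,v_{2k}$, where $v_0\in V^A$ is uncovered and $v_{2k}\in V^B$. By shortening it, we may assume that $v_{2i}\in V^A$ for all $i<k$.

We show that the path lies in $G_X$. Suppose that its first $2i$ edges do, where $i<k$. Switching them gives a maximum matching of $G_X$ that misses $v_{2i}$. So $v_{2i}\notin X$ by (5.1). The edge $v_{2i}v_{2i+1}$ is either internal, or external with $v_{2i}$ as its end in $V^A$. In both cases it lies in $G_X$. The following edge belongs to $M$, so it also lies in $G_X$.

Thus $A$ can gain in $G_X$ as well, a contradiction. The statement about the segment follows by symmetry, since the utilities of any SWE sum to $2\nu(G)$. $\square$

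One SWE can be found in polynomial time [6]. In contrast, the endpoints of the frontier are hard to compute.

**Theorem 5.2** *Given a two-player instance with unit weights and an integer $t$, it is NP-complete to decide whether some SWE gives $A$ utility at least $t$, even for bipartite graphs. In particular, computing $\sigma_A$ is NP-hard.*

**Proof.** Membership in NP follows from the description of best reactions above. We reduce from Clique [9]. Let $(W,L)$ be a graph with $L\ne\emptyset$, and let $2\le k\le|W|$. Put $m=(k+1)|L|$ and $q=m|W|$.

For each $u\in W$ and $1\le i\le m$, create a path

$$x_{u,i},\ f_{u,i},\ y_{u,i},\ a_{u,i}.$$

Its two ends belong to $A$ and its two middle nodes to $B$. Give $A$ another $km$ nodes, called *centers*, each adjacent to all the nodes $x_{u,i}$. For each $e\in L$, give $B$ a node adjacent to all $x_{u,i}$ with $u\in e$.

Every edge has exactly one end among the $2q$ nodes $x_{u,i}$ and $y_{u,i}$. So $G$ is bipartite and $\nu(G)\le 2q$.

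Let $X$ be any set of at most $km$ of the nodes $x_{u,i}$. Then $\nu(G_X)=2q$: match $X$ to centers, each other $x_{u,i}$ to $f_{u,i}$, and each $y_{u,i}$ to $a_{u,i}$. Let $\mu(X)$ be the largest number of nodes of $L$ that can be matched to nodes $x_{u,i}\notin X$. Since $B$ can use all the edges $f_{u,i}y_{u,i}$, we have $r_{G_X}(V^B)=2q+\mu(X)$. Hence

$$\operatorname{val}(X)=2q-\mu(X).$$

An inclusion-minimal maximizer of $\operatorname{val}$ is a set of this kind. It contains no center, since centers have no external edges. By (S2) it is covered by internal edges, so it contains no $a_{u,i}$ and has at most $km$ nodes. Therefore $\sigma_A=2q-\min_X\mu(X)$, where $X$ ranges over these sets.

If $K$ is a clique of size $k$, take $X=\{x_{u,i}:u\in K,\ 1\le i\le m\}$. Then $\mu(X)\le|L|-\binom k2$.

Conversely, given $X$, call $u\in W$ *depleted* if fewer than $|L|$ of the nodes $x_{u,i}$ lie outside $X$. A depleted vertex accounts for more than $k|L|$ nodes of $X$. Since $|X|\le k(k+1)|L|$, at most $k$ vertices are depleted. All elements of $L$ with an end that is not depleted can be matched simultaneously. So if there is no clique of size $k$, then $\mu(X)>|L|-\binom k2$.

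Thus $\sigma_A\ge 2q-|L|+\binom k2$ if and only if $(W,L)$ has a clique of size $k$. Theorem 5.1 completes the proof. $\square$

Smeulders, Blom and Spieksma [12] report that their formulation of the leader's problem is polynomial for pairwise exchanges. Theorem 5.2 shows that the problem is NP-hard when the follower's pairs can also be exchanged among themselves and every tie goes against the leader.

## 6 Conclusions

The existence of a socially optimal pure equilibrium in the two-player game does not extend to three players who move simultaneously. For pairwise exchanges under complete information, it does extend to any number of players if they move in turn and later movers receive higher priority. The IA needs no threats or payments, only a priority matching of the pool that it receives. With reservations and a small cost, all subgame perfect equilibria are socially optimal.

Finding a player's best move is NP-hard, so we do not obtain a polynomial algorithm for these equilibria. However, any move can be amended in polynomial time to remove its waste, at no loss to the player when the later players amend too.

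Several questions remain open. For two players we determined the endpoints of the Pareto frontier, but not whether every integer point between them is attained. For other rankings, we do not know whether at least one socially optimal SPE always exists. For the simultaneous game with many players, we do not know whether a socially optimal correlated equilibrium always exists when the IA may break ties freely.
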